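\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\toD}{\overset{D}{\to}}

\title{Testing MCAR via covariances: Deriving the null distribution
without $U$-statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the limit theorem behind the covariance-based MCAR
test of \citet{A25}. Available-case residuals sum to zero, so each component of the test
is exactly a single sum in which the response indicator may be centered at any constant.
With the right constant, the limit follows directly from the classical central limit
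theorem. No $U$-statistic theory, Hoeffding projection or Taylor expansion is used, and
finite second moments replace finite fourth moments. The same argument covers the
uncentered version of the test, whose stated covariance matrix needs a correction in one
case. We also give a criterion for the limiting covariance matrix to be invertible, as
the chi-squared approximation requires.
\end{abstract}

\section{Introduction}

Data are missing completely at random (MCAR) when the response indicators are
independent of the data values. Many simple ways of analyzing an incomplete dataset rest
on this assumption, so one would like to test it first. A natural approach is to look for
correlation between the observed values of one variable and the response indicator of
another. Calibrating such a test requires the joint null distribution of sample
covariances that use different, random subsets of the rows and are centered at estimated
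means.

\subsection{Paper aim and structure}

\citet[Theorem 2]{A25} found this distribution by means of $U$-statistic theory. It is
the principal result of that paper, and the one on which the proposed test is based. Our
aim is to prove it by elementary means. We also treat its precursor for uncentered data,
Theorem 1 of the same paper, and keep the numbering of both theorems.

Subsection~\ref{sub:lit} reviews related work, and Subsection~\ref{sub:orig} recalls the
test and its existing proof. Section~\ref{sec:main} contains the identity that replaces
that proof, the two limit theorems, and a discussion of their assumptions.
Section~\ref{sec:concl} concludes. The proofs are collected in Appendix~\ref{app}; a
reader interested only in the principal result needs its opening paragraphs and
Subsections~\ref{pf:id} and~\ref{pf:main}. Since the test is unchanged, we refer to
\citet{A25} for its empirical performance.

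\subsection{Tests of MCAR}\label{sub:lit}

A long-standing diagnostic compares the means of one variable between the rows where
another variable is observed and those where it is missing. \citet{L88} discussed these
comparisons and proposed a single statistic that compares means across all missingness
patterns.

\citet{A24} combined the sample covariances between fully observed variables and response
indicators into a quadratic form. He obtained its limit by writing each covariance as a
difference of two $U$-statistics and applying the theory of \citet{H48}. \citet{A25}
extended the construction to partially observed variables. That paper is the closest to
ours, and it contains the only earlier proof of the theorem that we know of.

General limit theory for $U$-statistics under MCAR was developed by \citet{ACM23} for
complete cases, and by \citet{RJM26} for vectors of available-case statistics with
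square-integrable kernels. In the latter work the limiting covariances also factor into
a data part and a missingness part. The centered statistics below are multiples of
differences of available-case means, so that theory offers another route to their limit,
at the cost of a much more general theorem.

The devices we use are classical. Separating a product of two centered averages is the
textbook way to handle a sample variance or covariance; see \citet[Chapter 2]{S80} for
sample moments. Writing a statistic so that an estimated parameter has no first-order
effect is the idea behind the $C(\alpha)$ tests of \citet{N59}; see also \citet{R82} and
\citet{P82} on statistics with estimated parameters. Our contribution is to observe that
Aleksi\'c's statistic already has such a form, exactly and for every sample size.

\subsection{Original test and its proof}\label{sub:orig}

Let $Z=(X^{(1)},\dots,X^{(p)},Y^{(1)},\dots,Y^{(q)})$, where the first $p\ge0$ variables
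are always observed and the last $q$ may be missing. Let $R^{(u)}$ be the indicator that
$Z^{(u)}$ is observed, so that $R^{(u)}\equiv1$ for $u\le p$. The sample consists of
$n\ge2$ independent copies $(Z_i,R_i)$ of $(Z,R)$, and MCAR means that $Z$ and $R$ are
independent. Put
\[
\mu^{(u)}=\E Z^{(u)},\qquad \sigma_{ur}=\Cov\big(Z^{(u)},Z^{(r)}\big),\qquad
\pi^{(u)}=\E R^{(u)}>0,\qquad
\hat\mu^{(u)}=\frac{\sum_i Z_i^{(u)}R_i^{(u)}}{\sum_i R_i^{(u)}} .
\]
A bar denotes an average over all $n$ rows. An average over no rows is set to zero.

The test uses the $d=pq+q(q-1)$ pairs in
\[
\I=\{(u,v):\ 1\le u\le p+q,\ \ p<v\le p+q,\ \ u\ne v\}.
\]
For such a pair and a centering value $m$, define
\begin{equation}\label{eq:def}
t_n^{(u,v)}(m)=\frac1n\sum_{i=1}^n\big(Z_i^{(u)}-m\big)R_i^{(u)}R_i^{(v)}
-\frac1{n(n-1)}\sum_{i=1}^n\sum_{j\ne i}\big(Z_i^{(u)}-m\big)R_i^{(u)}R_j^{(v)} .
\end{equation}
The \emph{uncentered} vector $T_n\in\mathbb R^d$ and the \emph{centered} vector
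$\tilde T_n\in\mathbb R^d$ have components
\[
T_n^{(u,v)}=t_n^{(u,v)}(0),\qquad
\tilde T_n^{(u,v)}=
\begin{cases}
t_n^{(u,v)}(0), & u\le p,\\
t_n^{(u,v)}(\hat\mu^{(u)}), & u>p.
\end{cases}
\]
The statistics $A_n'$ and $A_n''$ of \citet{A25} are quadratic forms in $T_n$ and
$\tilde T_n$, respectively. The proposed test rejects MCAR when $A_n''$ is large.

The original proof approximates $\tilde T_n^{(u,v)}$ by an average of independent terms
in four steps.
\begin{enumerate}
\item The effect of estimating the mean is written as $\hat\mu^{(u)}-\mu^{(u)}$ times a
$U$-statistic, whose limit comes from the law of large numbers for $U$-statistics.
\item The ratio $\hat\mu^{(u)}$ is linearized by a Taylor expansion.
\item The statistic $t_n^{(u,v)}(\mu^{(u)})$ is written with a symmetric kernel of degree
two. Its Hoeffding projection is computed, and the projection theorem is applied.
\item The two linear approximations are merged into one.
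\end{enumerate}
The central limit theorem and Slutsky's theorem then finish the argument.

\section{Simplified derivation}\label{sec:main}

All four steps can be replaced by the second identity of the next lemma. The lemma is
purely algebraic and holds for every dataset; Subsection~\ref{pf:id} verifies it.

\begin{lemma}\label{lem:id}
For every $(u,v)\in\I$ and every real number $c$,
\begin{align}
(n-1)\,T_n^{(u,v)}&=\sum_{i=1}^n\big(Z_i^{(u)}R_i^{(u)}-c\big)
\big(R_i^{(v)}-\bar R^{(v)}\big),\label{eq:id1}\\
(n-1)\,\tilde T_n^{(u,v)}&=\sum_{i=1}^n\big(Z_i^{(u)}-\hat\mu^{(u)}\big)R_i^{(u)}
\big(R_i^{(v)}-c\big).\label{eq:id2}
\end{align}
\end{lemma}

Each sum contains one estimated quantity and one free constant. We choose the constant so
that the factor multiplying the estimate has mean zero. Consistency of the estimate is
then enough to replace it by its limit.

We begin with the uncentered vector. \citet[Theorem 1]{A25} gives its limiting
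covariance matrix as
\begin{equation}\label{eq:Lambda}
\Lambda_{(u,v),(r,s)}=k_{ur}\,
\E\Big[R^{(u)}R^{(r)}\big(R^{(v)}-\pi^{(v)}\big)\big(R^{(s)}-\pi^{(s)}\big)\Big],
\end{equation}
where $k_{ur}=\E(Z^{(u)}Z^{(r)})$ if $u,r>p$, and $k_{ur}=\sigma_{ur}$ otherwise.
Identity \eqref{eq:id1} leads to the following statement, proved in
Subsection~\ref{pf:unc}.

\begin{theorem}\label{thm:unc}
Suppose that MCAR holds and $\E\|Z\|^2<\infty$. Suppose also that $\mu^{(u)}=0$ for all
$u>p$, or that the response indicators are pairwise uncorrelated. Let
\[
\phi^{(u,v)}=\big(Z^{(u)}R^{(u)}-\mu^{(u)}\pi^{(u)}\big)\big(R^{(v)}-\pi^{(v)}\big),
\qquad \Gamma=\E\big(\phi\phi^T\big).
\]
Then $\sqrt n\,T_n\toD\mathcal N(0,\Gamma)$. If $\Gamma$ is invertible, then
$A_n'=n\,T_n^T\hat\Gamma^{-1}T_n\toD\chi^2_d$ for every consistent estimator
$\hat\Gamma$, in particular for the sample analogue of $\Gamma$. In the zero-mean case
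$\Gamma=\Lambda$, and the sample analogue of \eqref{eq:Lambda} may also be used.
\end{theorem}

\begin{remark}\label{rem:false}
For uncorrelated indicators and nonzero means, the original statement with $\Lambda$ in
place of $\Gamma$ is false. Take two incomplete variables $Z^{(u)}$, $Z^{(v)}$ with
$Z^{(u)}\sim\mathcal N(1,1)$, and let $R^{(u)}$, $R^{(v)}$ be independent with mean
$1/2$. The diagonal entry of $\Gamma$ at $(u,v)$ is
$\Var(Z^{(u)}R^{(u)})\Var(R^{(v)})=\frac34\cdot\frac14=\frac3{16}$, whereas
\eqref{eq:Lambda} gives $2\cdot\frac12\cdot\frac14=\frac14$. The centered test is not
affected.
\end{remark}

We now turn to the principal result, which restricts neither the means nor the
correlations of the indicators. The right constant in \eqref{eq:id2} is the conditional
probability that $Z^{(v)}$ is observed, given that $Z^{(u)}$ is. Put
\begin{equation}\label{eq:W}
c_{uv}=\frac{\E(R^{(u)}R^{(v)})}{\E R^{(u)}},\qquad
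W^{(u,v)}=R^{(u)}\big(R^{(v)}-c_{uv}\big),\qquad\text{so that}\quad \E W^{(u,v)}=0 .
\end{equation}
Let $\hat W_i^{(u,v)}=R_i^{(u)}(R_i^{(v)}-\hat c_{uv})$, where $\hat c_{uv}$ is the
average of $R_i^{(v)}$ over the rows with $R_i^{(u)}=1$. Let $\hat\sigma_{ur}$ be the
sample covariance of $Z^{(u)}$ and $Z^{(r)}$ over the rows where both are observed, or
zero if there are fewer than two such rows. Subsection~\ref{pf:main} proves the
following theorem.

\begin{theorem}\label{thm:main}
Suppose that MCAR holds and $\E\|Z\|^2<\infty$. Then
\begin{equation}\label{eq:Omega}
\sqrt n\,\tilde T_n\toD\mathcal N(0,\Omega),\qquad
\Omega_{(u,v),(r,s)}=\sigma_{ur}\,\E\big(W^{(u,v)}W^{(r,s)}\big).
\end{equation}
If $\Omega$ is invertible, then
\begin{equation}\label{eq:chi}
A_n''=n\,\tilde T_n^T\hat\Omega^{-1}\tilde T_n\toD\chi^2_{pq+q(q-1)}
\end{equation}
for every consistent estimator $\hat\Omega$, in particular for the plug-in estimator
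\begin{equation}\label{eq:hat}
\hat\Omega_{(u,v),(r,s)}=\hat\sigma_{ur}\cdot\frac1n\sum_{i=1}^n
\hat W_i^{(u,v)}\hat W_i^{(r,s)} .
\end{equation}
\end{theorem}

\begin{remark}
Substituting \eqref{eq:W} into \eqref{eq:Omega} gives exactly the matrix of
\citet[Theorem 2]{A25}, where fourth moments are assumed. The summand
$(Z^{(u)}-\mu^{(u)})W^{(u,v)}$ in our proof is the influence function that he reaches
after the four steps above. Here it is read off from \eqref{eq:id2}, and the
distribution of $\hat\mu^{(u)}$ is never needed.
\end{remark}

Invertibility of $\Omega$ is implicit in the original theorem, whose proof applies
Slutsky's theorem to $\hat\Omega^{-1}$. The next lemma, which the theorems do not rely
on, shows what this condition means and why it cannot be dropped; see
Subsection~\ref{pf:inv}. Let $C_u$ be the conditional covariance matrix of
$(R^{(v)})_{v>p,\,v\ne u}$ given $R^{(u)}=1$. An empty matrix counts as invertible.

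\begin{lemma}\label{lem:inv}
Suppose that $\Sigma=(\sigma_{ur})$ is positive definite. Then $\Omega$ is invertible if
and only if every $C_u$ is invertible. When this fails, the estimator \eqref{eq:hat} is
almost surely singular for every $n$.
\end{lemma}

\begin{remark}\label{rem:mono}
It is not enough that the unconditional covariance matrix of the indicators be regular,
which is the requirement mentioned in \citet[Section 2]{A25}. Let $q=2$, and let the
response patterns $(1,1)$, $(1,0)$ and $(0,0)$ each have probability $1/3$. The two
indicators have variances $2/9$ and covariance $1/9$, so their covariance matrix is
regular. But $Y^{(1)}$ is observed whenever $Y^{(2)}$ is, so $W^{(p+2,p+1)}=0$ and
$\Omega$ has a zero row. In such cases one can keep any $k$ pairs whose principal
submatrix of $\Omega$ is invertible. The same proof then gives the limit $\chi^2_k$.
\end{remark}

\section{Conclusion and outlook}\label{sec:concl}

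The null distribution of the covariance-based MCAR test follows from the fact that
residuals sum to zero, together with the classical limit theorems for independent
observations. Centering by available-case means, which takes extra work in the
$U$-statistic approach, is what makes the identity \eqref{eq:id2} possible. Since each
summand is a data value times a bounded function of the indicators, second moments
suffice.

Our argument keeps $p$ and $q$ fixed. It also does not cover data with infinite variance,
such as the $t_2$ samples in the simulations of \citet{A25}. Lemma~\ref{lem:id} remains
valid for growing dimension and for heavy tails, and may be a useful starting point in
both settings.

\appendix

\section{Proofs}\label{app}

We use only the law of large numbers, Slutsky's theorem, the continuous mapping theorem
and the central limit theorem \citep[Chapter 2]{V98}. The last states that
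$n^{-1/2}\sum_i\xi_i\toD\mathcal N(0,\E\xi_1\xi_1^T)$ for i.i.d.\ centered random vectors
$\xi_i$ with finite second moments; the covariance matrix may be singular.

Two routine consequences serve both theorems.
\begin{itemize}
\item[(a)] Under MCAR, available-case averages are consistent. Indeed, if $f(Z)$ is
integrable and $D\in\{0,1\}$ is a function of $R$ with $\E D>0$, then almost surely
$\sum_if(Z_i)D_i/\sum_iD_i\to\E(f(Z)D)/\E D=\E f(Z)$.
\item[(b)] If $\zeta_n\toD\zeta\sim\mathcal N(0,M)$ in $\mathbb R^d$, $M$ is invertible
and $\hat M\to M$ in probability, then
$\zeta_n^T\hat M^{-1}\zeta_n\toD\|M^{-1/2}\zeta\|^2\sim\chi^2_d$, because inversion is
continuous at $M$. The form may be given any value when $\hat M$ is singular, an event
whose probability tends to zero.
\end{itemize}

\subsection{Proof of Lemma \ref{lem:id}}\label{pf:id}

Substituting $\sum_{j\ne i}R_j^{(v)}=n\bar R^{(v)}-R_i^{(v)}$ into \eqref{eq:def} gives
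\begin{equation}\label{eq:single}
(n-1)\,t_n^{(u,v)}(m)=\sum_{i=1}^n\big(Z_i^{(u)}-m\big)R_i^{(u)}
\big(R_i^{(v)}-\bar R^{(v)}\big).
\end{equation}
The numbers $R_i^{(v)}-\bar R^{(v)}$ sum to zero. This yields \eqref{eq:id1}. It also
shows that \eqref{eq:single} does not depend on $m$ when $u\le p$, as
\citet[Remark 5]{A25} noted, so $\tilde T_n^{(u,v)}=t_n^{(u,v)}(\hat\mu^{(u)})$ for every
pair. The residuals $(Z_i^{(u)}-\hat\mu^{(u)})R_i^{(u)}$ also sum to zero. Hence, for
$m=\hat\mu^{(u)}$, we may replace $\bar R^{(v)}$ in \eqref{eq:single} by any $c$, which
is \eqref{eq:id2}. \qed

\subsection{Proof of Theorem \ref{thm:unc}}\label{pf:unc}

Let $V^{(u)}=Z^{(u)}R^{(u)}-\mu^{(u)}\pi^{(u)}$, which has mean zero under MCAR. By
\eqref{eq:id1} with $c=\mu^{(u)}\pi^{(u)}$,
\[
\frac{n-1}{\sqrt n}\,T_n^{(u,v)}=\frac1{\sqrt n}\sum_{i=1}^n\phi_i^{(u,v)}
-\big(\bar R^{(v)}-\pi^{(v)}\big)\cdot\frac1{\sqrt n}\sum_{i=1}^nV_i^{(u)} .
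\]
The last term is $o_P(1)\,O_P(1)$. Under either hypothesis,
$\E\phi^{(u,v)}=\mu^{(u)}\Cov(R^{(u)},R^{(v)})=0$ for all pairs, since $R^{(u)}$ is
constant for $u\le p$. The central limit theorem and Slutsky's theorem give the normal
limit, and (b) gives the chi-squared limit. Each entry of the sample analogue of $\Gamma$
is a polynomial in averages of integrable variables, so it is consistent.

In the zero-mean case, $V^{(u)}=(Z^{(u)}-\mu^{(u)})R^{(u)}$ and $k_{ur}=\sigma_{ur}$ for
all $u,r$, so independence of $Z$ and $R$ gives $\Gamma=\Lambda$. The available-case
analogue of \eqref{eq:Lambda} is consistent by (a) and the law of large numbers if
$\E(R^{(u)}R^{(r)})>0$. Otherwise the entry and its estimate are both zero almost
surely. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}

By \eqref{eq:id2} with $c=c_{uv}$,
\[
\frac{n-1}{\sqrt n}\,\tilde T_n^{(u,v)}
=\frac1{\sqrt n}\sum_{i=1}^n\big(Z_i^{(u)}-\mu^{(u)}\big)W_i^{(u,v)}
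-\big(\hat\mu^{(u)}-\mu^{(u)}\big)\cdot\frac1{\sqrt n}\sum_{i=1}^nW_i^{(u,v)} .
\]
The last term is $o_P(1)\,O_P(1)$, by (a) and because the $W_i^{(u,v)}$ are i.i.d.,
bounded and centered. Since $W$ is a function of $R$, it is independent of $Z$. The
i.i.d.\ vectors $\big((Z_i^{(u)}-\mu^{(u)})W_i^{(u,v)}\big)_{(u,v)\in\I}$ therefore have
mean zero and covariance matrix $\Omega$. The central limit theorem and Slutsky's theorem
give \eqref{eq:Omega}, and (b) gives \eqref{eq:chi}.

It remains to check that \eqref{eq:hat} is consistent. If $\E(R^{(u)}R^{(r)})=0$, the
entry and its estimate are both zero almost surely. Otherwise
$\hat\sigma_{ur}\to\sigma_{ur}$ by (a), applied to $Z^{(u)}$, $Z^{(r)}$ and their
product. The second factor tends to $\E(W^{(u,v)}W^{(r,s)})$ by the law of large numbers,
because all $W_i^{(u,v)}$ and $\hat W_i^{(u,v)}$ lie in $[-1,1]$ and
$|\hat W_i^{(u,v)}-W_i^{(u,v)}|\le|\hat c_{uv}-c_{uv}|\to0$ almost surely. \qed

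\subsection{Proof of Lemma \ref{lem:inv}}\label{pf:inv}

For $a\in\mathbb R^{\I}$, write $a_u=(a_{uv})_v$ and $L^{(u)}=\sum_va_{uv}W^{(u,v)}$.
Then
\[
a^T\Omega a=\E\big(L^T\Sigma L\big),\qquad
\E\big[(L^{(u)})^2\big]=\pi^{(u)}\,a_u^TC_ua_u .
\]
Since $\Sigma$ is positive definite, $a^T\Omega a=0$ if and only if $L=0$ almost surely,
that is, if and only if $a_u^TC_ua_u=0$ for every $u$. This proves the equivalence.

Now suppose that $a_u^TC_ua_u=0$ for some $u$ and some $a_u\ne0$. Almost surely,
$\sum_va_{uv}R_i^{(v)}$ takes the same value on all rows with $R_i^{(u)}=1$. Subtracting
its average over those rows shows that $\sum_va_{uv}\hat W_i^{(u,v)}=0$ for every $i$.
Hence $\sum_va_{uv}\hat\Omega_{(u,v),(r,s)}=0$ for all $(r,s)\in\I$, and $\hat\Omega$ is
singular. \qed

\end{document}
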